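\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Conditions List}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\beps}{\bar\varepsilon}

\title{\Large\bf Sharp Limits on Doubly Robust Inference with Mean and Variance Outliers in Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how short a confidence interval for a regression coefficient can be if it must remain valid under mean-shift and variance-inflation outliers of unknown strength. Cases are i.i.d., predictors are standard Gaussian, and mean shifts may create leverage points. Length is measured at the laws that contain only variance-inflation outliers, with inflation factors bounded away from one. These outliers do not prevent root-$n$ estimation, but they can conceal mean shifts. Suppose that they make up a fixed fraction of the data, have a fixed variance, and that the interval must tolerate a larger outlier fraction below $1/3$. With known error variance, the optimal length is of order $n^{-1/4}(\log n)^{-3/4}$ for a slope, against $n^{-1/2}$ on clean data, and $(\log n)^{-3/4}$ for the intercept. With unknown error variance the exponent $3/4$ becomes $5/8$, and a slope requires length $n^{-3/8}$ even on clean data. These are cases of one formula, which allows the inflation factors to vary across cases and with $n$, and covers tolerated fractions below $1/2$ away from two critical values. The lower bound holds at each individual law. One interval attains it at all of them, under a sparsity condition that allows exponentially many features.
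\end{abstract}

\noindent{\it Keywords:} Honest confidence intervals; Leverage points; Lower bounds; Mean-shift outliers; Variance-inflation outliers.

\section{Introduction}

Regression analyses with many features usually end with statements about single coefficients, such as a confidence interval or a claim that a feature is relevant. When the data may be contaminated, these statements should hold whatever the outliers look like. They should also be precise when the outliers turn out to be benign.

Two classical descriptions of outliers are the \textit{mean-shift outlier model} (MSOM) and the \textit{variance-inflation outlier model} (VIOM) \citep{cook1982,thompson1985}. \citet{insolia2021} let both types occur, without labels, in a high-dimensional linear model where mean shifts can also affect the predictors. Their Theorem~3 states that a three-step estimator is asymptotically normal at the root-$n$ rate, and they propose it as a basis for large-sample inference. The theorem assumes that outliers are strong. Their Condition~2(D) separates the MSOMs from the regular cases, and their VIOM analysis conditions on all inflation effects being at least of order $\sqrt n$. Weak outliers cannot be recognized in the data, so it is natural to ask how much of this inference any method can retain without strength assumptions.

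Here we answer this question up to constant factors, for i.i.d.\ cases with standard Gaussian predictors. We require coverage over the whole two-type model, and measure length when the data contain only VIOMs whose inflation factors $v$ are bounded away from one. The result depends on the factors through
\[
b=E\{v^{-1/2}\,I(v>1)\},
\]
which is, up to constants, the fraction of cases that are VIOMs and yet fall within one standard deviation of the regression function. We obtain: (i)~a lower bound on the length of every valid interval, at each such law; (ii)~an interval that attains the bound for sparse coefficients without knowing $b$; and (iii)~the smallest coefficient that can be declared nonzero with a controlled false positive probability. Table~\ref{tab} displays the main cases.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Error variance & Coefficient & Clean data & Fixed VIOM law\\
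\hline
known & slope & $n^{-1/2}$ & $n^{-1/4}(\log n)^{-3/4}$\\
known & intercept & $n^{-1/4}$ & $(\log n)^{-3/4}$\\
unknown & slope & $n^{-3/8}$ & $n^{-1/4}(\log n)^{-5/8}$\\
unknown & intercept & $n^{-1/8}$ & $(\log n)^{-5/8}$\\
\hline
\end{tabular}
\caption{Order of the optimal length in units of $\sigma$, when the tolerated outlier fraction is below $1/3$ and exceeds the true one. The two intercept rates on clean data are due to \citet{wang2026} in the location model.}
\label{tab}
\end{table}

Importantly, the loss in the first row needs both types of outliers. If MSOMs are ruled out in advance, root-$n$ intervals exist in fixed dimension whatever the inflation factors. If the data are clean, guarding against MSOMs costs only a constant factor. When VIOMs are present and MSOMs are merely possible, the loss is polynomial.

Section~\ref{sec:back} discusses earlier work. Section~\ref{sec:main} presents the lower bound, the interval that attains it, and their consequences. Section~\ref{sec:final} lists what remains open. All proofs are in the Supplementary Material.

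\section{Background}\label{sec:back}

Our results draw on work about point estimation under each type of contamination, and about intervals under an unknown amount of contamination.

\subsection{Estimation with Mean or Variance Outliers}

Without predictors, the MSOM is the two-groups model of \citet{efron2004}. Fourier methods for its null parameters were developed by \citet{cai2010} and \citet{kotekal2025}, and extended by \citet{diak2026a}. With a fixed fraction of arbitrary shifts, the location can be estimated only at a logarithmic rate. The lower bounds in this literature match characteristic functions at low frequencies, and we borrow that idea.

The VIOM is much milder. Errors remain symmetric, and median-type estimators keep the parametric rate when most cases are clean. Slower rates appear when clean cases are rare; see \citet{compton2026} for regression. Here clean cases are always the majority.

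\subsection{Intervals under Unknown Contamination}

Confidence intervals often cannot adapt where point estimators can \citep{low1997}. For Huber contamination of unknown size this was shown by \citet{luo2024}, and in high dimensions by \citet{diak2026b}. In regression, contamination that affects only the errors and is independent of the predictors still permits root-$n$ intervals for slopes \citep{xie2025}.

The closest work is \citet{wang2026}, on the Gaussian location model with an unknown fraction $\varepsilon$ of mean shifts. For known $\sigma$, they show that the optimal length, in the worst case over the shifts, has order
\begin{equation}\label{eq:wcg}
\sigma\{n^{-1/4}+\varepsilon^{1/2}\log^{-1/2}(e+n\varepsilon^2)\}.
\end{equation}
For unknown $\sigma$ the first term becomes $n^{-1/8}$, and they find a further transition when the tolerated fraction passes $1/3$. Their intervals use positivity constraints on the law of the shifts, as does our analysis. We claim no novelty for the intercept on clean data.

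We go beyond their results in two ways. First, we find the optimal length at each prescribed VIOM law, whereas \eqref{eq:wcg} is attained at a least favorable contamination. The ordinary scale-contaminated normal already forces a logarithmic length, but the exponent differs from that in \eqref{eq:wcg} and the length decreases as the inflation grows. Second, we treat slopes in high-dimensional regression with leverage points, where different polynomial rates arise.

\section{Our Results}\label{sec:main}

We observe $n$ independent copies of $(\bm x,y)\in\mathbb R^p\times\mathbb R$, with $p\ge1$ and
\begin{equation}\label{eq:model}
\bm x=\bm z+\bm\mu_x,\qquad y=\beta_0+\bm x^T\bm\beta+\mu_\varepsilon+\sigma\sqrt v\,\xi .
\end{equation}
Here $\bm z\sim N(\bm0,\bm I_p)$, $\xi\sim N(0,1)$ and $(\bm\mu_x,\mu_\varepsilon,v)\sim\Pi$ are independent. Every case is of one of three types:
\begin{itemize}
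\item \textit{clean}: $\bm\mu_x=\bm0$, $\mu_\varepsilon=0$ and $v=1$;
\item \textit{VIOM}: $\bm\mu_x=\bm0$, $\mu_\varepsilon=0$ and $v>1$;
\item \textit{MSOM}: $\bm\mu_x$ arbitrary, $\mu_\varepsilon\ne0$ and $v=1$.
\end{itemize}
This is the model of \citet{insolia2021}, with the design of their simulations and with types and strengths drawn at random.

Fix a tolerated fraction $\beps\in(0,1/2)$. Let $\Theta$ contain all $\theta=(\beta_0,\bm\beta,\sigma,\Pi)$ under which a case is clean with probability at least $1-\beps$. When $\sigma$ is known, $\Theta$ is restricted to that value.

\begin{definition}[Doubly robust interval]
An interval $I_j$ for $\beta_j$, $0\le j\le p$, is doubly robust at level $1-\alpha$ if $P_\theta(\beta_j\in I_j)\ge1-\alpha$ for every $\theta\in\Theta$.
\end{definition}

\noindent
An interval that is valid for every fixed configuration of at most $\varepsilon'n$ outliers, where $\varepsilon'>\beps$, has this property up to an error $\exp\{-2n(\varepsilon'-\beps)^2\}$, by Hoeffding's inequality.

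Write $\varepsilon=\Pi(v>1)$ for the VIOM fraction and $\rho=(1-\beps)/(1-\varepsilon)$. We measure length at the following points of $\Theta$.

\begin{condition}[Variance-inflation laws]\label{cond}
For given constants $v_0>1$ and $\rho_0>0$:
\begin{enumerate}
\item[A.] \underline{No mean shifts}: every case is clean or a VIOM.
\item[B.] \underline{Inflation factors}: $v\ge v_0$ for every VIOM.
\item[C.] \underline{Outlier fraction}: $\rho\le1-\rho_0$. If $\sigma$ is unknown, also $|\rho-2/3|\ge\rho_0$ and $|\rho-8/15|\ge\rho_0$.
\end{enumerate}
\end{condition}

\noindent
These conditions play no role in coverage. They include clean data and allow $\Pi$ to change with $n$. Condition~C says that the tolerated fraction exceeds the true one, and excludes two critical ratios that cannot occur when $\beps<1/3$. Define
\[
k=\begin{cases}
2&\text{if $\sigma$ is known},\\
4&\text{if $\sigma$ is unknown and }\rho>2/3,\\
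8&\text{if $\sigma$ is unknown and }8/15<\rho<2/3,\\
12&\text{if $\sigma$ is unknown and }\rho<8/15,
\end{cases}
\]
and
\begin{equation}\label{eq:rate}
L=\log(e+b\sqrt n),\qquad
r=\left(\frac1{\sqrt n}+\frac{b}{L^{(k+1)/2}}\right)^{1/k}.
\end{equation}
We show that the optimal lengths have the orders
\[
\ell_0=\sigma r,\qquad \ell_j=\sigma n^{-1/4}r\quad(1\le j\le p).
\]
Throughout, positive constants denoted by $c$, $C$ (with or without subscripts) and $n_0$ depend only on $(\alpha,\beps,v_0,\rho_0)$. In particular, they do not depend on $n$, $p$ or $\theta$.

\subsection{The Lower Bound}

The following result shows that every variance-inflation law can be imitated by a law with mean shifts and different coefficients.

\begin{proposition}[Concealed mean shifts]\label{prop}
Let $\alpha\in(0,1)$. There are $c_0,c_1>0$ with the following property. For every $n$, every $\theta$ satisfying Conditions List~\ref{cond}, every $1\le j\le p$ and every $u\in[-1,1]$, some $\theta'\in\Theta$ has
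\[
\beta_0'=\beta_0+|u|c_0\ell_0,\qquad \beta_j'=\beta_j+uc_1\ell_j,\qquad \beta'_l=\beta_l\quad(l\ne0,j),
\]
and the laws of the sample under $\theta$ and $\theta'$ are within total variation distance $\alpha$.
\end{proposition}

\noindent
Intuitively, a VIOM is a clean case plus a random shift, so the VIOMs supply a density of shifts of height about $b$ around zero. Gaussian noise hides all frequencies above $T\asymp\sqrt L$. Suppose that we rearrange the clean cases on a scale $d$ while preserving $k-1$ moments. The change can be cancelled at frequencies below $T$ by a signed density of height $d^kT^{k+1}$, and the VIOMs can absorb it if this height is below $b$. This gives the second term in \eqref{eq:rate}. Centered shifts of size $n^{-1/4}$ in a predictor are also invisible. Correlating them with the shifts in the response hides a slope of size $n^{-1/4}d$.

\begin{theorem}[Length of any doubly robust interval]\label{thm:low}
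Let $\alpha\in(0,1/3)$ and $0\le j\le p$. If $I_j$ is doubly robust at level $1-\alpha$, then for every $n$ and every $\theta$ satisfying Conditions List~\ref{cond},
\[
P_\theta(|I_j|\ge c\,\ell_j)\ge1-3\alpha .
\]
\end{theorem}

\noindent
There is no supremum over $\theta$, so the bound also applies to an interval designed for the particular law at hand. The alternative in Proposition~\ref{prop} changes only one slope. Hence requiring coverage only for models with at most one more active feature would not help.

\subsection{An Interval that Attains the Bound}

Let $n\ge2$. Set $B_n=\sqrt n$ if $\sigma$ is known, and $B_n=c_2n$ otherwise, where $c_2$ is small and depends only on $\alpha$. For a slope $\beta_j$ we proceed in three steps.

\begin{enumerate}
\item \textit{Pilot fit.} From the first $\lfloor n/2\rfloor$ cases compute the estimates $\widetilde{\bm\beta}$ and $\widetilde\sigma$ of Lemma~\ref{lem:pilot}, with sparsity $p_0=\lfloor B_n/\log(ep)\rfloor\vee1$. If $\sigma$ is known, use $\widetilde\sigma=\sigma$.

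\item \textit{Comparison of laws.} Hold the pilot fixed and let $R=(y-\bm x^T\widetilde{\bm\beta})/\widetilde\sigma$. Put $\psi_\theta(s,t)=E_\theta\exp(\ii sx_j+\ii tR)$, and let $\widehat\psi$ be its empirical version on the remaining cases. With $\varphi$ the standard normal density, define
\[
\|\psi\|^2=|\psi(1,0)|^2+\int\{|\psi(0,t)|^2+|\psi(1,t)|^2\}\varphi(t)\,\dd t .
\]

\item \textit{Inversion.} Accept $\theta'\in\Theta$ if $\|\widehat\psi-\psi_{\theta'}\|^2<6/(\alpha n)$. Let $\widehat I_j$ be the smallest closed interval containing $\beta_j'$ for all accepted $\theta'$.
\end{enumerate}
For the intercept, run the same steps with $j=1$ and collect the values $\beta_0'$. Inverting a neighborhood of the empirical law follows \citet{donoho1988}. Sample splitting under a known design law is used for uncontaminated regression by \citet{caiguo2017}.

\begin{theorem}[Attainability]\label{thm:up}
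Let $\alpha\in(0,1/3)$ and $0\le j\le p$. The interval $\widehat I_j$ achieves:
\begin{enumerate}
\item \textit{Coverage}: it is doubly robust at level $1-\alpha$ for all $n\ge2$ and $p$, with no sparsity assumption.
\item \textit{Optimal length}: if $n\ge n_0$, $\theta$ satisfies Conditions List~\ref{cond}, and $(\|\bm\beta\|_0\vee1)\log(ep)\le B_n$, then
\[
P_\theta\big(\beta_j\in\widehat I_j\text{ and }|\widehat I_j|\le C\ell_j\big)\ge1-2\alpha .
\]
\end{enumerate}
\end{theorem}

\noindent
The interval does not use $\varepsilon$, $b$, $k$ or $v_0$. Thus Theorem~\ref{thm:low} is sharp, logarithms included, simultaneously at all sufficiently sparse laws in Conditions List~\ref{cond}.

\subsection{Consequences for Oracle Inference}

By \eqref{eq:rate}, the optimal length for a slope is $O(\sigma n^{-1/2})$ if and only if $\sigma$ is known and $b=O(n^{-1/2})$. For a fixed fraction of VIOMs with a common factor $v$, the latter means that $v$ is at least of order $n$. So inflation effects of order $\sqrt n$, the scale that appears in \citet{insolia2021}, are necessary for root-$n$ inference once MSOM strength is unrestricted. If $\sigma$ is unknown, no amount of inflation suffices.

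\begin{corollary}[Shorter intervals and weaker signals]\label{cor}
Let $\theta$, which may depend on $n$, satisfy Conditions List~\ref{cond}.
\begin{enumerate}
\item \textit{Vanishing coverage}: if an interval has $|I_j|/\ell_j\to0$ in $P_\theta$-probability, then $\inf_{\theta'\in\Theta}P_{\theta'}(\beta'_j\in I_j)\to0$.
\item \textit{Feature selection}: let $j\ge1$ and $\alpha\in(0,1/3)$. Suppose that a rule selects feature $j$ with probability at most $\alpha$ at every point of $\Theta$ where its coefficient is zero. If $|\beta_j|\le c_1\ell_j$, the rule selects it with probability at most $2\alpha$ at $\theta$. Under the assumptions of Theorem~\ref{thm:up}(2), one such rule selects it with probability at least $1-2\alpha$ whenever $|\beta_j|>C\ell_j$.
\end{enumerate}
\end{corollary}

\noindent
Part~1 applies to any Wald interval that has root-$n$ length at a fixed law with $b>0$. Part~2 bears on the minimum signal condition of \citet{insolia2021}, which admits coefficients of size $n^{-\tau}$, up to logarithms, for any $\tau<1/2$. Without strength assumptions on the outliers, no rule can reach any $\tau>1/4$.

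\section{Final Remarks}\label{sec:final}

Variance inflation affects inference in a way that optimal weights do not capture. The VIOMs that land near the regression function provide cover for mean shifts, and \eqref{eq:rate} gives the cost of this.

Several questions remain. Our lower bound persists in any larger model, but our interval uses the known law of the predictors, and we make no claim about its computing time. We have not determined the optimal length when the data do contain MSOMs, when inflation factors approach one, or at the two critical values of $\rho$. Nor do we show that the sparsity bound $B_n=\sqrt n$ is necessary for known $\sigma$.

\bigskip
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Appendix A: Theoretical Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We write $\eta=n^{-1/2}$ and $q=1-\varepsilon$, so that $q\rho=1-\beps$. The $N(0,v)$ density is $\varphi_v$, and $Z$ is a standard normal variable independent of everything else. Note that $q>1/2$, $L\ge1$ and $r\le2$. Lemmas~\ref{lem:hermite} and~\ref{lem:pilot} are proved in Appendix~B.

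\begin{proof}[Proof of Proposition~\ref{prop}]
The map $y\mapsto(y-\beta_0-\bm x^T\bm\beta)/\sigma$ preserves the form of \eqref{eq:model}, so assume $\beta_0=0$, $\bm\beta=\bm0$ and $\sigma=1$. Predictors other than $x=x_j$ will be independent standard normals under both laws, and can be ignored. If $G$ is the law of $v$ restricted to $\{v>1\}$, the density under $\theta$ is
\[
f_\theta(x,y)=\varphi(x)\{q\varphi(y)+f_G(y)\},\qquad f_G=\int\varphi_v\,G(\dd v).
\]
It is even in $x$, and $u=0$ is trivial, so it suffices to treat $u\in(0,1]$. Let $\gamma\in(0,1)$ be a small constant, and set
\[
a_0=\gamma n^{-1/4},\qquad d=u\gamma r,\qquad\delta=a_0d,\qquad
\kappa=d^2I(k\ge4),\qquad\lambda=1-\kappa .
\]
Also let $\omega=\min(v_0-1,1)/4$ and $w(m)=\exp\{-m^2/(2\omega)\}$. We take $\gamma$ small enough that $d^2\le\omega/4$. The constants $C$ below do not depend on $\gamma$. The alternative will have the form
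\begin{equation}\label{eq:alt}
x=z+a,\qquad y=\delta x+m+\sqrt\lambda\,\xi,\qquad(a,m)\sim Q .
\end{equation}

\medskip\noindent\textit{Step 1: VIOMs as mean shifts.}
For $v\ge v_0$, let $(a,m)$ be centered Gaussian with
\[
\operatorname{var}(a)=a_0^2,\qquad \operatorname{cov}(a,m)=-\delta(1+a_0^2),\qquad \operatorname{var}(m)=v-\lambda+\delta^2(1+a_0^2).
\]
For small $\gamma$ we have $v_0-1\le\operatorname{var}(m)\le v$, and the correlation is at most $1/2$ in absolute value. With these shifts, \eqref{eq:alt} has density $\varphi_{1+a_0^2}(x)\varphi_v(y)$. The density of $(a,m)$ is at least
\[
(2\pi a_0\sqrt v)^{-1}\exp\{-a^2/a_0^2-m^2/(v_0-1)\}.
\]
Integrating over $G$ gives a density $g(a,m)$ of mass $\varepsilon$. It produces $\varphi_{1+a_0^2}(x)f_G(y)$ in \eqref{eq:alt}, and
\begin{equation}\label{eq:res}
g(a,m)\ge\frac{b\,w(m)}{2\pi e\,a_0}\qquad\text{for }|a|\le a_0 .
\end{equation}

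\medskip\noindent\textit{Step 2: rearranging the clean cases.}
Take $(A,B)$ and $u_0$ from Lemma~\ref{lem:hermite}(3), and define the linear functionals
\[
\mathcal L_0f=q\{Ef(dB)-Ef(\sqrt\kappa Z)\},\qquad
\mathcal L_1f=q\{E[Af(dB)]+d\,Ef'(\sqrt\kappa Z)\}.
\]
Both vanish on polynomials of degree less than $k$. For $k=2$ this follows from $EB=EA=0$ and $E[AB]=-1$. For $k\ge4$ it follows from the moment identities of the lemma and $EZ^{i+1}=iEZ^{i-1}$.

Let $F_t(m)=e^{\ii tm}/w(m)$. Its $k$-th derivative is bounded by $C(1+|t|)^ke^{m^2/\omega}$. Subtract its Taylor polynomial of degree $k-1$ at zero. The remainder and its derivative are bounded by the same quantity times $|m|^k$ and $|m|^{k-1}$, respectively. Since $A$ and $B$ are bounded and $\kappa\le d^2\le\omega/4$,
\begin{equation}\label{eq:Lt}
|\mathcal L_iF_t|\le Cd^k(1+|t|)^k,\qquad i=0,1 .
\end{equation}
Applying $\mathcal L_i$ to $m\mapsto\varphi_\lambda(y-m)$ gives
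\[
D_0(y)=q\{E\varphi_\lambda(y-dB)-\varphi(y)\},\qquad
D_1(y)=q\{E[A\varphi_\lambda(y-dB)]-d\,\varphi'(y)\},
\]
and both functions integrate to zero.

\medskip\noindent\textit{Step 3: cancelling low frequencies.}
We construct real functions $h_0,h_1$ such that, with $e_i=D_i-h_i*\varphi_\lambda$,
\begin{equation}\label{eq:h}
\int h_i=0,\qquad |h_i|\le C\gamma^2b\,w,\qquad |e_i(y)|+|e_i'(y)|\le C\gamma^2\eta\,e^{-y^2/3}.
\end{equation}
A Gaussian integral gives
\begin{align*}
\Gamma_y(t)&:=\frac1{2\pi}\int e^{-\ii tm}w(m)\varphi_\lambda(y-m)\,\dd m\\
&=\sqrt{\frac\omega{2\pi}}\,\varphi_{\omega+\lambda}(y)
\exp\left\{-\frac{\ii t\omega y}{\omega+\lambda}-\frac{\omega\lambda t^2}{2(\omega+\lambda)}\right\}.
\end{align*}
Because $\omega\le1/4$ and $1/2\le\lambda\le1$, we have $|\Gamma_y(t)|+|\partial_y\Gamma_y(t)|\le Ce^{-y^2/3-\omega t^2/4}$. By Fourier inversion $\varphi_\lambda(y-m)=\int F_t(m)\Gamma_y(t)\,\dd t$, so Fubini's theorem gives $D_i(y)=\int(\mathcal L_iF_t)\Gamma_y(t)\,\dd t$. For $T\ge0$ define the real function
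\[
\widetilde h_i(m)=\frac{w(m)}{2\pi}\int_{-T}^T(\mathcal L_iF_t)e^{-\ii tm}\,\dd t .
\]
Then $\widetilde h_i*\varphi_\lambda(y)=\int_{-T}^T(\mathcal L_iF_t)\Gamma_y(t)\,\dd t$. Writing $\widetilde e_i=D_i-\widetilde h_i*\varphi_\lambda$, we obtain from \eqref{eq:Lt}
\[
|\widetilde h_i|\le Cd^kT(1+T)^kw,\qquad
|\widetilde e_i(y)|+|\widetilde e_i^{\,\prime}(y)|\le Cd^ke^{-\omega T^2/8}e^{-y^2/3}.
\]
Since $\int\widetilde h_i=-\int\widetilde e_i$, this integral is bounded in absolute value by both $Cd^kT(1+T)^k$ and $Cd^ke^{-\omega T^2/8}$. Hence $h_i=\widetilde h_i-w\int\widetilde h_i/\int w$ has integral zero, and $h_i,e_i$ obey the same two bounds.

If $bL^{-(k+1)/2}\le\eta$, then $d^k\le2\gamma^2\eta$ and we take $T=0$. Otherwise $d^k\le2\gamma^2bL^{-(k+1)/2}$, and we take $T^2=8L/\omega$ and use $be^{-L}\le\eta$. In both cases \eqref{eq:h} follows.

\medskip\noindent\textit{Step 4: the alternative.}
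Let
\[
H(a,m)=\frac{I(|a|\le a_0)}{2a_0}\Big\{h_0(m)+\frac{3a}{a_0}h_1(m)\Big\},
\]
so that $\int H\,\dd a=h_0$ and $\int aH\,\dd a=a_0h_1$. Identifying densities with measures, define
\[
\nu=q\cdot\operatorname{Law}(a_0A,dB)-H,\qquad Q=\nu+g .
\]
By \eqref{eq:res} and \eqref{eq:h}, $|H|\le g$ for small $\gamma$. Thus $Q$ is a probability measure. It has an atom of mass at least $q\rho=1-\beps$ at $(0,du_0)$, and gives no other mass to $\{m=du_0\}$. So \eqref{eq:alt} defines a point $\theta'\in\Theta$ with intercept $du_0$, slope $\delta$, error variance $\lambda$ and mean shifts $(a,m-du_0)$. If $\sigma$ is known, then $\lambda=1$, as required. The coefficients are as claimed, with $c_0=\gamma u_0$ and $c_1=\gamma^2$.

\medskip\noindent\textit{Step 5: distance.}
We have
\[
f_{\theta'}(x,y)-f_\theta(x,y)=\{\varphi_{1+a_0^2}(x)-\varphi(x)\}f_G(y)+J(x,y),
\]
where
\[
J(x,y)=\int\varphi(x-a)\varphi_\lambda(y-\delta x-m)\,\nu(\dd a,\dd m)-q\varphi(x)\varphi(y).
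\]
On the support of $\nu$, $|a|+\delta\le Ca_0$. Expand $t\mapsto\varphi(x-ta)\varphi_\lambda(y-m-t\delta x)$ on $[0,1]$. For small $\gamma$, its second derivative is bounded by $Ca_0^2\exp[-0.45\{x^2+(y-m)^2\}]$. Up to an error of this size, the integrand in $J$ therefore equals
\[
\varphi(x)\big[\varphi_\lambda(y-m)+x\{a\varphi_\lambda(y-m)-\delta\varphi_\lambda'(y-m)\}\big].
\]
The $m$-marginal of $|\nu|$ is at most a boundedly supported probability measure plus the density $Ce^{-2m^2}$. Since $0.45\cdot2/2.45>1/3$, the error integrates to at most $Ca_0^2e^{-(x^2+y^2)/3}$. Moreover,
\[
\int\varphi_\lambda(y-m)\,\dd\nu=q\varphi(y)+e_0(y),\qquad
\int a\varphi_\lambda(y-m)\,\dd\nu=\delta q\varphi'(y)+a_0e_1(y).
\]
The terms $\delta q\varphi'$ cancel, and the main part of $J$ is
$\varphi(x)[e_0(y)+x\{a_0e_1(y)-\delta e_0'(y)\}]$. By \eqref{eq:h}, $|J|\le C\gamma^2\eta\,e^{-(x^2+y^2)/3}$. Therefore
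\[
\int\frac{(f_{\theta'}-f_\theta)^2}{f_\theta}
\le2\{(1-a_0^4)^{-1/2}-1\}+2\iint\frac{J^2}{q\varphi(x)\varphi(y)}\le\frac{C\gamma^4}n .
\]
The chi-squared divergence between the two samples is at most $e^{C\gamma^4}-1$. Their total variation distance is thus at most $\alpha$ for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $\theta'$ from Proposition~\ref{prop} with $u=1$, using any slope if $j=0$. Then $P_\theta(\beta_j\in I_j)\ge1-\alpha$ and $P_\theta(\beta_j'\in I_j)\ge1-2\alpha$. With probability at least $1-3\alpha$, the interval contains both values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}(1)]
Given the pilot, $\widehat\psi(s,t)$ is an average of at least $n/2$ independent variables of modulus one. Hence $E_\theta\|\widehat\psi-\psi_\theta\|^2\le6/n$, and by Markov's inequality $\theta$ is accepted with probability at least $1-\alpha$. For each $\theta'$, acceptance is an open condition on the pilot and the remaining data. The endpoints of $\widehat I_j$ are thus semicontinuous in these, and so measurable.
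\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}(2)]
With probability at least $1-2\alpha$, the conclusion of Lemma~\ref{lem:pilot} holds and $\theta$ is accepted. We work on this event and fix any accepted $\theta'$, so that $\|\psi_{\theta'}-\psi_\theta\|\le C\eta$. We may assume $\|\widetilde{\bm\beta}-\bm\beta\|_2\le\sigma$, by the choice of $c_2$ and $n_0$.

In distribution, $\sqrt v\,\xi=\xi+\sqrt{v-1}\,\xi'$ with $\xi'$ an independent standard normal. So under $\theta'$ the pair $(x_j,R)$ is a Gaussian vector plus an independent shift $(a,U')$, which is zero with probability at least $1-\beps$. Thus
\begin{equation}\label{eq:psi}
\psi_{\theta'}(s,t)=\exp(\ii m't-s^2/2-g'st-\lambda't^2/2)\,Ee^{\ii sa+\ii tU'},
\end{equation}
where, in this proof,
\[
m'=\frac{\beta_0'}{\widetilde\sigma},\qquad
g'=\frac{\beta_j'-\widetilde\beta_j}{\widetilde\sigma},\qquad
\lambda'=\frac{\sigma'^2+\|\bm\beta'-\widetilde{\bm\beta}\|_2^2}{\widetilde\sigma^2}.
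\]
Under $\theta$ the same formula holds with parameters $m,g,\lambda$ and shift $(0,U)$, where $U=\sigma\sqrt{v-1}\,\xi'/\widetilde\sigma$. We have $|g|\le4$ and $\lambda\le32$. The law of $U$ is an atom of mass $q$ at zero plus a density bounded by $Cb$. Its characteristic function is even and lies in $[q,1]$. Since $\widetilde\sigma\le4\sigma$, it suffices to show that
\begin{equation}\label{eq:goal}
|m'-m|\le Cr,\qquad|g'-g|\le C\sqrt\eta\,r .
\end{equation}

\medskip\noindent\textit{Step 1: deconvolution.}
For $T\ge1$ put
\[
u_*=T(m'-m),\qquad\delta=T(g'-g),\qquad\kappa=T^2(\lambda-\lambda'),
\]
and let $\kappa_+$ and $\kappa_-$ be the positive and negative parts of $\kappa$. Define
\[
V'=u_*+TU'+\sqrt{\kappa_-}\,Z,\qquad V=TU+\sqrt{\kappa_+}\,Z,\qquad\chi(t)=Ee^{\ii tV}.
\]
By \eqref{eq:psi}, the difference $\psi_{\theta'}(s,Tt)-\psi_\theta(s,Tt)$ equals
\[
\exp\{\ii mTt-s^2/2-gsTt-\min(\lambda,\lambda')T^2t^2/2\}\,
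\{e^{-\delta st}Ee^{\ii sa+\ii tV'}-\chi(t)\}.
\]
For $s\in\{0,1\}$ and $|t|\le1$, both the modulus of the first factor and the weight $\varphi(Tt)$ are at least $e^{-CT^2}$. The Cauchy--Schwarz inequality gives a constant $C_1$ such that
\begin{equation}\label{eq:dec}
\int_{-1}^1|e^{-\delta st}Ee^{\ii sa+\ii tV'}-\chi(t)|\,\dd t\le\zeta:=\eta e^{C_1T^2},\qquad s=0,1 .
\end{equation}
Choose $T^2=\max\{1,L/(4C_1)\}$ and set $\Delta=b/T+\zeta$. Then $T^2\asymp L$ and $\zeta\le C\eta e^{L/4}$. On the other hand, $r^k\ge\eta e^{L-1}L^{-(k+1)/2}\ge c\eta e^{L/2}$. Consequently,
\begin{equation}\label{eq:choice}
\Delta/T^k\le Cr^k,\qquad\zeta\le C\sqrt\eta\,r .
\end{equation}
Also $\Delta\to0$ uniformly as $n\to\infty$. Indeed $\zeta\le C\eta^{3/4}$, and either $b\le n^{-1/4}$ or $L\ge(\log n)/4$.

Let $f(u)=\int_{-1}^1e^{\ii tu}\widehat f(t)\,\dd t$ be integrable, with $\widehat f$ bounded. The VIOMs contribute a density bounded by $Cb/T$ to the law of $V$. So \eqref{eq:dec} with $s=0$ yields
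\begin{equation}\label{eq:test}
|Ef(V')-qEf(\sqrt{\kappa_+}\,Z)|\le C(\|\widehat f\|_\infty+\|f\|_1)\Delta .
\end{equation}
Fix an even Schwartz function $K$ with $0<K\le K(0)=1$, whose transform $\widehat K$ is nonnegative and supported in $[-1/2,1/2]$. To obtain one, square the transform of an even, nonnegative, smooth bump on $[-1/4,1/4]$, convolve the result with itself, and normalize.

\medskip\noindent\textit{Step 2: localization.}
If $\kappa\ge0$, then $V'$ has an atom of mass at least $1-\beps$ at $u_*$. Applying \eqref{eq:test} to $K(\cdot-u_*)$, whose norms do not depend on $u_*$, gives
\[
1-\beps\le EK(u_*+\sqrt\kappa Z)+C\Delta.
\]
If $\kappa<0$, applying it to $K$ gives
\[
q-C\Delta\le EK(V')\le\beps+EK(u_*+\sqrt{|\kappa|}Z).
\]
In both cases $EK(u_*+\sqrt{|\kappa|}Z)\ge(1-2\beps)/2$ for $n\ge n_0$. As $K$ is integrable, this forces $|\kappa|\le C$. As $K$ vanishes at infinity, it then forces $|u_*|\le C$.

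\medskip\noindent\textit{Step 3: the intercept.}
Apply \eqref{eq:test} to $f(u)=u^2K(u)$. This gives $(1-\beps)Ef(u_*+\sqrt{\kappa_-}Z)\le\kappa_++C\Delta$. When $|Z|\le1$ and $Zu_*\ge0$, we have $|u_*|\le|u_*+\sqrt{\kappa_-}Z|\le C$. Since $K$ is positive,
\begin{equation}\label{eq:int}
u_*^2\le C(\kappa_++\Delta).
\end{equation}

\medskip\noindent\textit{Step 4: the slope.}
Comparing $\psi_{\theta'}$ and $\psi_\theta$ at $(s,t)=(1,0)$ gives
\[
E\sin^2a\le2E(1-\cos a)\le C\eta .
\]
By Step~2, the even function $\chi$ satisfies $\chi\ge qe^{-\kappa_+/2}\ge c$ on $[-1,1]$. Restrict \eqref{eq:dec} with $s=1$ to the half of $[-1,1]$ where $\delta t\ge0$. This shows that $\int_0^1e^{-|\delta|t}\dd t\ge c-\zeta$, so $|\delta|\le C$. We may therefore multiply the integrand in \eqref{eq:dec} by $e^{\delta t}$, and obtain
\[
\int_{-1}^1|Ee^{\ii a+\ii tV'}-e^{\delta t}\chi(t)|\,\dd t\le C\zeta .
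\]
Integrate the difference against $\ii t\widehat K(t)$, the transform of $K'$, and take imaginary parts:
\[
\Big|E[K'(V')\sin a]-\int t\sinh(\delta t)\widehat K(t)\chi(t)\,\dd t\Big|\le C\zeta .
\]
The integral has absolute value at least $c|\delta|$. The function $(K')^2$ has its transform supported in $[-1,1]$, and $K'(u)^2\le Cu^2$. So \eqref{eq:test} gives $EK'(V')^2\le C(\kappa_++\Delta)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:slope}
|\delta|\le C\sqrt\eta\,(\kappa_++\Delta)^{1/2}+C\zeta .
\end{equation}

\medskip\noindent\textit{Step 5: the scale.}
In view of \eqref{eq:choice}, \eqref{eq:int} and \eqref{eq:slope}, the bounds \eqref{eq:goal} follow once we show that
\begin{equation}\label{eq:scale}
\kappa_++\Delta\le CT^2r^2 .
\end{equation}
If $\sigma$ is known, then $\lambda'\ge1$, and $\lambda\le1+C\eta$ by Lemma~\ref{lem:pilot}. So $\kappa_+\le CT^2\eta$, and \eqref{eq:choice} with $k=2$ gives \eqref{eq:scale}.

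Now let $\sigma$ be unknown, and put $N=k/2$. We claim that $\kappa_+^N\le C\Delta$. Assume $\kappa>0$. With $S_N$ as in Appendix~B and $H_i(u)=\kappa^{i/2}\He_i(u/\sqrt\kappa)$, define
\[
P(u)=\kappa^NS_N\Big(\frac{u_*}{\sqrt\kappa},\frac u{\sqrt\kappa}\Big)
=\sum_{i=0}^N\frac{\kappa^{N-i}H_i(u_*)H_i(u)}{i!},\qquad D=P(u_*).
\]
By Lemma~\ref{lem:hermite}, $EP(\sqrt\kappa Z)^2=\kappa^ND$ and $\kappa^N\le\rho D/(1+c_3)$. Since $\kappa\le C$, the polynomials $H_i$ have bounded coefficients and $\kappa^{N-i}|H_i(u_*)|\le C\sqrt D$. Hence the coefficients of $P^2$ are bounded by $CD$.

By Step~2 there is a constant $M\ge1$ such that $K(u_*/M)\ge(1+c_3/2)/(1+c_3)$. Apply \eqref{eq:test} to the nonnegative function $P(u)^2K(u/M)$, and keep only the atom of $V'$ at $u_*$:
\[
q\rho\,\frac{1+c_3/2}{1+c_3}\,D^2\le q\kappa^ND+CD\Delta\le\frac{q\rho}{1+c_3}\,D^2+CD\Delta .
\]
Thus $D\le C\Delta$, which proves the claim. It follows that $\kappa_++\Delta\le C\Delta^{2/k}$, and \eqref{eq:choice} again gives \eqref{eq:scale}.
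\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For part~1, fix $\alpha\in(0,1)$ and an integer $M$. Apply Proposition~\ref{prop} with $u=1/M,2/M,\dots,1$. The resulting values of $\beta_j'$ are at least $c\ell_j/M$ apart. With $P_\theta$-probability tending to one, $I_j$ contains at most one of them. So one of them is covered with $P_\theta$-probability at most $1/M+o(1)$, and with probability at most $1/M+\alpha+o(1)$ under its own law. Both $M$ and $\alpha$ are arbitrary.

For part~2, take $u=-\beta_j/(c_1\ell_j)$ in Proposition~\ref{prop}, so that $\beta_j'=0$. The selection probability is at most $\alpha$ at $\theta'$, hence at most $2\alpha$ at $\theta$. For the last claim, select feature $j$ when $0\notin\widehat I_j$ and use Theorem~\ref{thm:up}.
\end{proof}

\section*{Appendix B: Technical Details}

\subsection*{B.1 Large Atoms and Gaussian Moments}

Let $\He_i$ be the monic Hermite polynomials, so that $E[\He_i(Z)\He_l(Z)]=i!\,I(i=l)$, and put
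\[
S_N(x,u)=\sum_{i=0}^N\He_i(x)\He_i(u)/i!\,.
\]
The link between this kernel and the largest atom compatible with given moments is classical \citep{akhiezer1965}. It explains the values of $k$.

\begin{lemma}\label{lem:hermite}
Under Condition~\ref{cond}(C):
\begin{enumerate}
\item $ES_N(x,Z)^2=S_N(x,x)$, and $P(x)^2\le S_N(x,x)EP(Z)^2$ for every real polynomial $P$ of degree at most $N$.
\item If $k\ge4$, then $\rho\,S_{k/2}(x,x)\ge1+c_3$ for all $x$, where $c_3=\min(\rho_0,3/32)$.
\item There are $u_0>0$ and a finitely supported random pair $(A,B)$, depending only on $(k,\rho_0)$, such that $P(B=u_0)\ge\rho$, $A=0$ on $\{B=u_0\}$, and
\[
EB^i=EZ^i,\qquad E[AB^i]=-EZ^{i+1}\qquad(0\le i<k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 follows from orthogonality and the Cauchy--Schwarz inequality. Direct expansion gives
\begin{align*}
S_2(x,x)&=3/2+x^4/2,\\
S_4(x,x)&=15/8+x^4\{(x^2-4)^2+14\}/24,\\
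S_6(x,x)&=35/16+x^4\{(x^4-12x^2+35)^2+11x^4+350\}/720 .
\end{align*}
Part~2 follows from the definition of $k$ and from $\rho>1/2$.

For part~3, note that $S_{k/2-1}(0,0)$ equals $1$, $1$, $3/2$, $15/8$ for $k=2,4,8,12$. Hence $\rho\le\rho_*:=(1-\rho_0)/S_{k/2-1}(0,0)$. Choose $u_0>0$ so small that $\rho_*S_{k/2-1}(u_0,u_0)<1$, and put $m_i=EZ^i-\rho_*u_0^i$ for $0\le i<k$. By part~1, the Hankel matrix $(m_{i+l})_{0\le i,l<k/2}$ is positive definite. Extend the sequence by zeros at odd indices and by successively large values at even indices, so that all its Hankel matrices are positive definite. Gaussian quadrature for this sequence gives a positive measure with exactly $k+1$ atoms and moments $m_0,\dots,m_{k-1}$. Add mass $\rho_*$ at $u_0$ to obtain the law of $B$. Finally, let $A$ be a function of $B$ supported on $k$ atoms other than $u_0$. The $k$ conditions on $A$ form a nonsingular Vandermonde system.
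\end{proof}

\subsection*{B.2 The Pilot Fit}

The pilot is a standard minimum distance estimator. It needs to be accurate only when there are no MSOMs.

\begin{lemma}\label{lem:pilot}
For every $p_0\ge1$ there are estimators $\widetilde\beta_0$, $\widetilde{\bm\beta}$ and $\widetilde\sigma>0$, based on $n_1$ cases, with the following property. Suppose that $\theta\in\Theta$ has no MSOMs, $\|\bm\beta\|_0\le p_0$ and $p_0\log(ep)\le cn_1$. Then, with probability at least $1-\alpha$,
\[
(\widetilde\beta_0-\beta_0)^2+\|\widetilde{\bm\beta}-\bm\beta\|_2^2\le C\sigma^2\frac{p_0\log(ep)}{n_1},\qquad \frac14\le\frac{\widetilde\sigma}\sigma\le4 .
\]
Here $c$ and $C$ depend only on $\alpha$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ consist of the sets $\{l_1>0,\,l_2>0\}$, where $l_1$ and $l_2$ are affine functions of $(\bm x,y)$, each involving at most $2p_0$ predictors. By Sauer's lemma, it has at most $[p^{2p_0}\{eM/(2p_0+2)\}^{2p_0+2}]^2$ traces on $M\ge2p_0+2$ points. Its VC dimension is therefore at most $Cp_0\log(ep)$.

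Write $\|\cdot\|_{\mathcal A}$ for the supremum over $\mathcal A$, and $\widehat P$ for the empirical law. A class of VC dimension $V$ satisfies $E\|\widehat P-P_\theta\|_{\mathcal A}\le C\sqrt{V/n_1}$ \citep[Theorem~8.3.23]{vershynin2018}. So, with probability at least $1-\alpha$,
\[
\|\widehat P-P_\theta\|_{\mathcal A}\le t:=C\{p_0\log(ep)/n_1\}^{1/2}.
\]
Among the points of $\Theta$ with no MSOMs and at most $p_0$ nonzero slopes, fix a countable subset that is dense in total variation. Let $\widetilde\theta$ be its first element that minimizes $\|\widehat P-P_{\widetilde\theta}\|_{\mathcal A}$ up to $t$. On the event above, $\|P_{\widetilde\theta}-P_\theta\|_{\mathcal A}\le3t$, and $t$ is small by the choice of $c$.

Put $\widetilde e=y-\widetilde\beta_0-\bm x^T\widetilde{\bm\beta}$ and $W=\beta_0-\widetilde\beta_0+\bm x^T(\bm\beta-\widetilde{\bm\beta})$. The first claim is trivial if $W$ vanishes identically. Otherwise consider $\{\widetilde eW>0\}$, a disjoint union of two members of $\mathcal A$. Under $\widetilde\theta$ it has probability $1/2$, by symmetry of the errors. Under $\theta$ it has probability at least $1/2+E\{\Phi(|W|/\sigma)-1/2\}/2$, where $\Phi$ is the standard normal distribution function. Thus $E\{\Phi(|W|/\sigma)-1/2\}\le12t$. Since $W$ is Gaussian, the Paley--Zygmund inequality gives $P(W^2\ge EW^2/4)\ge3/16$. For small $t$ it follows that $EW^2\le C\sigma^2t^2$, which is the first claim.

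Next, $\{|\widetilde e|<2\widetilde\sigma\}$ belongs to $\mathcal A$. It has probability at least $0.47$ under $\widetilde\theta$, and at most $4\widetilde\sigma/(\sigma\sqrt{2\pi})\le1.6\,\widetilde\sigma/\sigma$ under $\theta$. So $\widetilde\sigma\ge\sigma/4$ once $3t\le0.07$. Exchanging $\theta$ and $\widetilde\theta$ gives $\sigma\ge\widetilde\sigma/4$.
\end{proof}

\end{document}
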